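\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\VC}{\operatorname{VC}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Sharp VC dimension bounds for deep group convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

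\begin{document}
\maketitle

\begin{abstract}
We determine how the Vapnik-Chervonenkis (VC) dimension of ReLU group convolutional neural networks (GCNNs) depends on the input resolution. For networks with $W$ parameters, $L$ layers, and filters covering $s$ of the $r$ points of the discretized group, the rate is
\[
WL\log(sW)+W\log r .
\]
The upper bound holds for every group and every kernel basis. A matching lower bound holds for every basis that satisfies a mild non-degeneracy condition, if $3\le L\le (sW)^{0.99}$ and $W$ is large enough for the given basis and depth. In the bounds of Sepliarskaia, Langer and Schmidt-Hieber, the resolution term was only located between $W\log r$ and $WL\log r$. We remove the factor $L$ from their upper bound for local filters and add it to their lower bound for global filters.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) apply the same filters at every position of an image. Group convolutional neural networks (GCNNs) extend this form of weight sharing from translations to other groups \citep{cohen2016,kondor2018}. In both cases the number of parameters can stay fixed while the resolution of the input grows. It is natural to ask how many additional training examples a higher resolution requires. For distribution-free classification, the answer is given by the Vapnik-Chervonenkis (VC) dimension.

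For deep feedforward ReLU networks (DNNs) with $W$ parameters and $L$ layers, \citet{bartlett2019} proved an upper bound of order $WL\log W$ and a lower bound of order $WL\log(W/L)$. Their upper bound was adapted to CNNs by \citet{kohler2022}. \citet{petersen2024} showed that on infinite groups very small GCNNs can already have infinite VC dimension. The work closest to ours is \citet{sepliarskaia2024}. For GCNNs on a group discretized to $r$ points, and for $3<L<W^{0.99}$, their results read
\begin{equation}\label{eq:old}
WL\log W+W\log r\ \lesssim\ \VC\ \lesssim\ WL\log W+WL\log r .
\end{equation}
Here and below, $\lesssim$ and $\asymp$ hide universal constants. The bounds \eqref{eq:old} leave open whether the cost of resolution is multiplied by the depth. For sequence models, such a product has recently been shown to occur. \citet{yang2026} proved that the VC dimension of hard-attention Transformers on sequences of length $T$ lies between $WL\log(TW/L)$ and $WL\log(TW)$, up to constants, and \citet{su2026} obtained the rate $WL\log(2+T/L)$ for delta linear attention.

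We show that for GCNNs the answer depends on a quantity that does not appear in \eqref{eq:old}, namely the number $s$ of points covered by a filter. Under the conditions of Corollary~\ref{cor:sharp},
\begin{equation}\label{eq:new}
\VC\ \asymp\ WL\log(sW)+W\log r .
\end{equation}
For local filters, such as the $3\times3$ filters of a standard CNN, this improves the resolution term in the upper bound of \eqref{eq:old} by a factor $L$. For global filters, it improves the resolution term in the lower bound by a factor $L$.

The upper bounds for ReLU networks cited above refine a partition of the parameter space from the first layer to the last, and they pay for all positions of the input in every layer. Our proof goes from the last layer to the first and keeps track of at most $W$ neurons at a time, so that it pays for the resolution only once. Our lower bound builds on the bit extraction technique of \citet{bartlett1998,bartlett2019}. The idea of using the positions of the input to extract many bits per layer is due to \citet{yang2026}, who implement it by attention. We implement it by linear convolutions from a prescribed kernel basis.

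\section{GCNNs}

We use the model of \citet{sepliarskaia2024}. Throughout, $[n]=\{1,\dots,n\}$, $\sigma(x)=\max\{x,0\}$, and $\one_g$ is the indicator function of a point $g$.

\subsection{Group theoretic concepts}

Let $G$ be a group with identity element $\id$. Signals are observed on a subset $G^r\subseteq G$ with $r$ elements, which need not be a subgroup. The number $r$ is the \emph{resolution}. The $G$-correlation of a kernel $\cK:G\to\R$ and a signal $f:G^r\to\R$ is
\[
(\cK*f)(g):=\sum_{g'\in G^r}\cK(g^{-1}g')f(g'),\qquad g\in G^r.
\]
In particular, $\one_{\id}*f=f$. We fix basis functions $\mathtt K_1,\dots,\mathtt K_k:G\to\R$ and consider kernels $\cK_{\bw}=\sum_{t=1}^kw_t\mathtt K_t$ with $\bw\in\R^k$. The \emph{window} of $g\in G^r$ and the \emph{filter size} are
\[
N(g):=\{g'\in G^r:\ \mathtt K_t(g^{-1}g')\neq0\text{ for some }t\in[k]\},\qquad s:=\max_{g\in G^r}|N(g)| .
\]
Thus $(\cK_\bw*f)(g)$ only depends on the values of $f$ on $N(g)$. We exclude the trivial case $s=0$, so that $1\le s\le r$.

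\subsection{GCNN architecture}

The input of a GCNN is a function $f=(h_{0,1},\dots,h_{0,m_0}):G^r\to\R^{m_0}$ with $m_0$ channels. Layer $\ell\in[L]$ has $m_\ell$ units, which compute the feature maps
\begin{equation}\label{eq:layer}
h_{\ell,j}=\sigma\bigg(\sum_{i=1}^{m_{\ell-1}}\cK_{\bw^{(\ell)}_{ij}}*h_{\ell-1,i}-b_j^{(\ell)}\bigg),\qquad j\in[m_\ell].
\end{equation}
The network returns the pooled value $\sum_{j=1}^{m_L}\sum_{g\in G^r}h_{L,j}(g)$. Varying the weight vectors and biases gives the class $\cH(k,m_0,\dots,m_L,r)$. The first $\ell$ layers contain
\[
W_\ell:=\sum_{j=1}^{\ell}m_j(km_{j-1}+1)
\]
parameters. For the given discretization and basis, $\cH_{W,L,r}$ denotes the union of all such classes with at most $L$ layers and at most $W$ parameters.

\subsection{Local and global filters}\label{sec:filters}

Our upper bound needs no condition on the basis. A lower bound does need one: if the only basis function is the constant $1$, then a GCNN is a DNN applied to $\sum_gf(g)$, and the resolution plays no role.

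We call $g\in G^r$ an \emph{interior point} if $|N(g)|=s$ and the $k$ functions $g'\mapsto\mathtt K_t(g^{-1}g')$ are linearly independent on $G^r$.

\begin{assumption}\label{ass}
The discretization and the basis have the following properties.
\begin{enumerate}[(i),nosep]
\item The span of the basis contains $\one_{\id}$.
\item For all $g,g'\in G^r$, we have $g'\in N(g)$ if and only if $g\in N(g')$.
\item There are at least $r/4$ interior points.
\end{enumerate}
\end{assumption}

Condition (iii) implies $k\le s$. The assumption is satisfied in the following examples.
\begin{enumerate}[(a)]
\item \emph{Pointwise filters.} The only basis function is $\one_\id$, and $k=s=1$. This is the basis behind the lower bound in \eqref{eq:old}.
\item \emph{CNNs.} Let $G=\mathbb Z^2$ and $G^r=[D]^2$, and take the indicators of the points of a centered $\kappa\times\kappa$ square, with $\kappa\le D/2$ odd. Then $k=s=\kappa^2$, and there are $(D-\kappa+1)^2\ge r/4$ interior points.
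\item \emph{Finite groups.} Let $G^r=G$. Take any linearly independent basis that satisfies (i) and whose joint support $S$ is closed under inversion. Then $N(g)=gS$, $s=|S|$, and all points are interior.
\item \emph{Global filters.} Let $G$ and $G^r$ be arbitrary with $r\ge2$. Take $\one_\id$ together with any function without zeros, for instance a constant or a Gaussian. Then $k=2$, $s=r$, and all points are interior.
\end{enumerate}

\section{VC dimension of GCNNs}

Let $\sign(x)=1$ for $x>0$ and $\sign(x)=-1$ for $x\le0$.

\begin{definition}[Growth function, shattering, VC dimension]
The growth function of a class $\cH$ of real-valued functions is
\[
\Pi_\cH(m):=\max_{f_1,\dots,f_m}\Big|\Big\{\big(\sign(h(f_i)-b)\big)_{i\in[m]}:\ h\in\cH,\ b\in\R\Big\}\Big| .
\]
The inputs $f_1,\dots,f_m$ are shattered if all $2^m$ sign vectors occur. The VC dimension $\VC(\cH)$ is the supremum of the sizes of the shattered sets.
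\end{definition}

For the class $\cH_{W,L,r}$, the inputs in a shattered set share a number $m_0$ of channels. As in \citet{sepliarskaia2024}, this number is only restricted through the parameter budget.

\begin{theorem}[Upper bound]\label{thm:upper}
For every group, discretization and basis, the VC dimension of $\cH=\cH(k,m_0,\dots,m_L,r)$ is at most
\[
UB(\cH):=7\sum_{\ell=1}^LW_\ell\log_2(8e\,\ell s m_\ell)+2W_L\log_2\frac rs .
\]
\end{theorem}

Section~\ref{sec:upper} outlines the argument, and the supplement contains the complete proofs of all results. For comparison, Theorem~3.3 of \citet{sepliarskaia2024} states the bound
\[
L+1+4\bigg(\sum_{\ell=1}^LW_\ell\bigg)\log_2\bigg(8er\sum_{\ell=1}^Lm_\ell\bigg).
\]
Since $s\le r$ and $\ell m_\ell\le(\sum_jm_j)^2$, our bound never exceeds $3.5$ times this quantity. For a fixed filter size, the coefficient of $\log_2r$ drops from $4\sum_\ell W_\ell$ to $2W_L$. The theorem does not restrict the receptive field of the network, which may grow exponentially with the depth and cover all of $G^r$.

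In terms of the total number of parameters, we obtain the following bound.

\begin{corollary}\label{cor:upper}
There is a universal constant $C$ such that, for all $W\ge2$ and $L\ge1$,
\[
\VC(\cH_{W,L,r})\le C\big(WL\log_2(sW)+W\log_2r\big).
\]
\end{corollary}

The next theorem shows that both terms are needed. The condition $L\le W/k$ in it holds for every network with $L$ layers and $W$ parameters, because each layer has more than $k$ parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. If Assumption~\ref{ass} holds, $W\ge1500k$ and $3\le L\le W/k$, then
\[
\VC(\mathcal H_{W,L,r})\ge c\Big(WL\log_2\frac{2sW}{L}+W\log_2r\Big).
\]
\end{theorem}

If $L\le(sW)^{0.99}$, then $\log_2(2sW/L)\ge0.01\log_2(sW)$, and the two bounds match.

\begin{corollary}\label{cor:sharp}
If the conditions of Theorem~\ref{thm:lower} hold and $L\le(sW)^{0.99}$, then
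\[
\VC(\cH_{W,L,r})\asymp WL\log_2(sW)+W\log_2r .
\]
\end{corollary}

For the global filters in example (d), the rate is $WL\log_2(rW)$. Hence, on every discretized group, the upper bound in \eqref{eq:old} has the correct order if one maximizes over the basis. For the CNNs in example (b) we have $s=k\le W$, and the rate is $WL\log_2W+W\log_2r$. These networks therefore keep the rate $WL\log_2 W$ of DNNs for all resolutions up to $r=W^L$, whereas \eqref{eq:old} only guarantees this for $r$ polynomial in $W$.

For a fixed filter size, we can also locate the constant in front of $\log_2r$.

\begin{corollary}\label{cor:slope}
Fix $k$, $s$, $L\ge3$ and $W\ge6k+4$. Along any sequence of discretizations and bases that satisfy Assumption~\ref{ass} with these values of $k$ and $s$ and with $r\to\infty$,
\[
W-6k-3\ \le\ \liminf_{r\to\infty}\frac{\VC(\cH_{W,L,r})}{\log_2r}\ \le\ \limsup_{r\to\infty}\frac{\VC(\cH_{W,L,r})}{\log_2r}\ \le\ W .
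\]
\end{corollary}

\section{Proof sketch of Theorem~\ref{thm:upper}}\label{sec:upper}

Fix the architecture and inputs $f_1,\dots,f_m$. A \emph{node} in layer $\ell\in[L]$ is a tuple $v=(i,\ell,j,g)$ with $i\in[m]$, $j\in[m_\ell]$ and $g\in G^r$. It stands for the value $h_{\ell,j}(g)$ on input $f_i$. Let $V_\ell$ be the set of nodes in layers $1,\dots,\ell$.

For $\ell\ge2$, the \emph{parents} of $v$ are the nodes $(i,\ell-1,j',g')$ with $j'\in[m_{\ell-1}]$ and $g'\in N(g)$. There are at most $sm_{\ell-1}$ of them. Nodes in the first layer have no parents. We write $u\to v$ if $u$ is a parent of $v$. The \emph{ancestors} of $v$ are its parents, their parents, and so on. For a set $B$ of nodes, $\overline B$ consists of $B$ and all ancestors of its elements. We call $B$ \emph{closed} if $\overline B=B$.

We add an offset $\epsilon_v\in\R$ to every node. Let $\bw\in\R^{W_L}$ now denote the vector of all weights and biases. By \eqref{eq:layer}, the pre-activations take the form
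\begin{equation}\label{eq:z}
z_v(\bw)=\epsilon_v+\gamma_v(\bw)+\sum_{u\to v}\gamma_{vu}(\bw)\,\sigma\big(z_u(\bw)\big),
\end{equation}
where $\gamma_v$ and $\gamma_{vu}$ are linear forms in the parameters of the layer of $v$. The original GCNN corresponds to $\epsilon=0$. The offsets serve to put the nodes in general position.

\begin{lemma}\label{lem:generic}
Lebesgue almost every $\epsilon\in\R^{V_L}$ has the following property: for all $\ell\in[L]$ and all $\bw$, at most $W_\ell$ nodes $v\in V_\ell$ satisfy $z_v(\bw)=0$.
\end{lemma}

We call such offsets \emph{generic}. The \emph{activation pattern} of $\bw$ on a set $U$ of nodes is the vector $(\one(z_u(\bw)>0))_{u\in U}$. For $A\subseteq U$, define
\[
Z(A):=\{\bw:\ z_v(\bw)=0\text{ for all }v\in A\},
\]
and let $\cP(U,A)$ be the set of activation patterns on $U$ of the points of $Z(A)$. We want to bound the total number $|\cP(V_L,\emptyset)|$ of patterns.

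A classical way to count the cells of an arrangement is to label each cell by a face on which few of the defining functions vanish; see \citet{warren1968} and Chapter~7 of \citet{anthony1999}. The next lemma adapts this idea to the piecewise polynomials $z_v$. It reduces the count for an arbitrarily large set of nodes to counts for at most $W_\ell$ nodes and their ancestors.

\begin{lemma}\label{lem:reduction}
Let $\epsilon$ be generic, let $U\subseteq V_\ell$ be closed, and let $A\subseteq U$. Then
\[
|\cP(U,A)|\le(4\ell)^{W_\ell}\sum_{A\subseteq B\subseteq U,\ |B|\le W_\ell}|\cP(\overline B,B)| .
\]
\end{lemma}

The nodes of $\overline B$ in layer $\ell$ belong to $B$, so they are inactive on $Z(B)$. We can therefore drop them and apply the lemma again, one layer further down. This produces a sequence of sets $B_L,\dots,B_1$. Only $B_L$ is chosen among all nodes. Each later set is chosen among the elements and ancestors of the preceding one, so that $m$ and $r$ do not enter again. Counting these sequences gives the following bound.

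\begin{lemma}\label{lem:patterns}
If $\epsilon$ is generic and $m\ge W_L$, then
\[
|\cP(V_L,\emptyset)|\le\Big(\frac{emr}{sW_L}\Big)^{W_L}\prod_{\ell=1}^L(8e\,\ell sm_\ell)^{W_\ell}.
\]
\end{lemma}

Once the activation pattern is fixed, the network outputs are polynomials in $\bw$, and their signs can be counted in the usual way.

\begin{lemma}\label{lem:growth}
For $\cH=\cH(k,m_0,\dots,m_L,r)$ and $m>W_L$,
\[
\Pi_\cH(m)\le2\Big(\frac{2emL}{W_L+1}\Big)^{W_L+1}\Big(\frac{emr}{sW_L}\Big)^{W_L}\prod_{\ell=1}^L(8e\,\ell sm_\ell)^{W_\ell}\le2^{(m+UB(\cH))/2}.
\]
\end{lemma}

Theorem~\ref{thm:upper} follows by comparing this bound with $2^m$.

\section{Proof sketch of Theorem~\ref{thm:lower}}\label{sec:lower}

Assumption~\ref{ass} is in force throughout this section. For integers $x\ge0$ and $i\ge1$, let $\bit_i(x):=\one(x\bmod2^i\ge2^{i-1})$ be the $i$-th binary digit of $x$, counted from the right. We use two constructions. Both store the labels as binary digits of first-layer weights, and each input asks for one digit of one weight.

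An input can select a weight as follows. If $g$ is an interior point, then by linear independence there are functions $\varphi_{g,1},\dots,\varphi_{g,k}:G^r\to\R$, supported on $N(g)$, such that
\begin{equation}\label{eq:dual}
(\cK_\bw*\varphi_{g,t})(g)=w_t\qquad\text{for all }\bw\in\R^k,\ t\in[k].
\end{equation}

The first construction keeps an integer $x$ at a single interior point $o$. One convolution sends $x$ to the points of the window $N(o)$. Each point compares $x$ with its own thresholds, which are supplied by the input. A second convolution adds up the outcomes at $o$. With $2n$ units, this carries out a division with remainder whose quotient may be of order $sn$.

\begin{lemma}\label{lem:mod}
Let $o$ be an interior point, let $p:=\lceil s/4\rceil$, and let $n,Q\ge1$ be integers. There are kernels $\cA,\cB$ in the span of the basis and functions $\psi_1,\psi_2,\psi_3:G^r\to[0,\infty)$ with the following property. For integers $1\le\Delta\le Q$ and $0\le x<pn\Delta$, define
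\begin{align}
X_j&:=\cA*(x\one_o)-\Delta\psi_2-pj\,\Delta\psi_1,\qquad j=0,\dots,n-1,\label{eq:X}\\
R&:=x\one_o-\sum_{j=0}^{n-1}\cB*\big(\sigma(X_j+\Delta\psi_3)-\sigma(X_j)\big).\label{eq:R}
\end{align}
Then $R(o)=x\bmod\Delta$.
\end{lemma}

Each such division takes two layers and removes up to $\lfloor\log_2(pn)\rfloor$ leading digits. Repeating it until the requested digit is the leading one gives the next lemma.

\begin{lemma}\label{lem:deep}
Let $q,T\ge1$ and $n\ge2$ be integers. There is a GCNN architecture with $2T+1$ layers and at most $12kq+108k+Tk(50n+237)$ parameters whose VC dimension is at least
\[
kq\,T\,\big\lfloor\log_2(n\lceil s/4\rceil)\big\rfloor .
\]
\end{lemma}

Taking $q$, $T$ and $n$ of order $W/k$, $L$ and $W/(kL)$ yields the first term of Theorem~\ref{thm:lower}.

The second construction lists all binary strings of a given length on the group and lets a weight select one of them. This is the idea of Lemma~5.4 and Corollary~5.5 of \citet{sepliarskaia2024}. We extend it to general bases and use almost all parameters for storage.

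\begin{lemma}\label{lem:resolution}
If $L\ge3$, $W\ge6k+4$ and $r\ge8s^2$, then
\[
\VC(\cH_{W,L,r})\ge(W-6k-3)\Big\lfloor\log_2\frac{r}{4s^2}\Big\rfloor .
\]
\end{lemma}

This yields the second term of Theorem~\ref{thm:lower} if $r>64s^4$. For smaller $r$, the second term is dominated by the first.

\section{Conclusion}

We have shown that the VC dimension of ReLU GCNNs has order $WL\log(sW)+W\log r$ under the conditions of Corollary~\ref{cor:sharp}. Depth multiplies the logarithm of the filter size, whereas the logarithm of the resolution enters only once. At high resolution, local and global filters thus lead to VC dimensions that differ by a factor of order $L$, even for the same group and the same number of parameters.

We have not determined the exact order for extremely deep networks with small filters. If $L>(sW)^{0.99}$, the factors $\log(2sW/L)$ and $\log(sW)$ in our bounds can differ in order. For $r=s=1$ this is the gap left by \citet{bartlett2019} for DNNs, which to our knowledge is still open; see also the discussion in \citet{nagler2026}.

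\appendix

\section{Supplementary material}

\subsection{Proof of Theorem~\ref{thm:upper}}

We keep the notation of Section~\ref{sec:upper} and use two known results.

\begin{lemma}[consequence of Theorem 2 in \citealp{milnor1964}]\label{lem:milnor}
The set of common zeros in $\R^n$ of finitely many polynomials of degree at most $D\ge1$ has at most $D(2D-1)^{n-1}\le(2D)^n$ connected components.
\end{lemma}

\begin{lemma}[Lemma 1 in \citealp{bartlett1998}]\label{lem:signs}
If $p_1,\dots,p_m$ are polynomials of degree at most $D\ge1$ in $n\le m$ variables, then $(\sign p_1(x),\dots,\sign p_m(x))$ takes at most $2(2emD/n)^n$ values as $x$ ranges over $\R^n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Fix $\ell$ and a set $B\subseteq V_\ell$ with $|B|=W_\ell+1$. There are finitely many such pairs, so it suffices to show that the offsets for which $Z(B)\neq\emptyset$ form a null set. For $v\in V_\ell$, define recursively
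\[
y_v:=\gamma_v(\bw)+\sum_{u\to v,\ u\notin B}\gamma_{vu}(\bw)\,\sigma(\epsilon_u+y_u).
\]
Each $y_v$ is a locally Lipschitz function of the $W_\ell$ parameters of the first $\ell$ layers and of $(\epsilon_u)_{u\in V_L\setminus B}$. These are $|V_L|-1$ variables in total.

If $\bw\in Z(B)$, the nodes in $B$ contribute nothing to the sum in \eqref{eq:z}. By induction over the layers, $z_v(\bw)=\epsilon_v+y_v$ for all $v\in V_\ell$, and hence $\epsilon_v=-y_v$ for $v\in B$. Thus $\epsilon$ lies in the image of a fixed locally Lipschitz map from $\R^{|V_L|-1}$ to $\R^{|V_L|}$. This image has Lebesgue measure zero.
\end{proof}

Next we describe the polynomial pieces of the functions $z_v$. For a closed set $U$ and $\alpha\in\{0,1\}^U$, define recursively
\[
p^\alpha_v(\bw):=\epsilon_v+\gamma_v(\bw)+\sum_{u\to v}\gamma_{vu}(\bw)\,\alpha_u\,p_u^\alpha(\bw),\qquad v\in U.
\]
If $v$ is in layer $\ell$, then $p_v^\alpha$ is a polynomial of degree at most $\ell$ in the parameters of the first $\ell$ layers. It depends on $\alpha$ only through the entries at the ancestors of $v$. Set
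\[
C(\alpha):=\{\bw:\ (2\alpha_u-1)\,p_u^\alpha(\bw)\ge0\text{ for all }u\in U\}.
\]
We have $\sigma(x)=\alpha_ux$ whenever $(2\alpha_u-1)x\ge0$. Induction over the layers therefore gives two facts.
\begin{enumerate}[(F1),leftmargin=3em]
\item If $\bw\in C(\alpha)$, then $z_u(\bw)=p_u^\alpha(\bw)$ for all $u\in U$.
\item If $\alpha$ is the activation pattern of $\bw$ on $U$, then $\bw\in C(\alpha)$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
All functions in this proof depend only on the parameters of the first $\ell$ layers, so we work in $\R^{W_\ell}$. We assign a label to each $\alpha\in\cP(U,A)$, show that the label determines $\alpha$, and count the labels.

\emph{The label.} By (F2), the set $C(\alpha)\cap Z(A)$ is non-empty. Choose a point $\bw^*$ in it for which
\[
B:=\{u\in U:\ z_u(\bw^*)=0\}
\]
has the largest possible cardinality. Then $A\subseteq B\subseteq U$, and $|B|\le W_\ell$ because $\epsilon$ is generic. Let $\beta\in\cP(\overline B,B)$ be the activation pattern of $\bw^*$ on $\overline B\subseteq U$. By (F1), $\beta$ agrees with $\alpha$ on $\overline B\setminus B$, and $\bw^*$ belongs to the algebraic set
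\[
X:=\{\bw:\ p_v^\alpha(\bw)=0\text{ for all }v\in B\}.
\]
Let $\Gamma$ be the connected component of $X$ that contains $\bw^*$. The label of $\alpha$ is $(B,\alpha|_B,\beta,\Gamma)$.

\emph{The label determines $\alpha$.} Consider
\[
\Gamma':=\{\bw\in\Gamma:\ (2\alpha_u-1)\,p_u^\alpha(\bw)>0\text{ for all }u\in U\setminus B\}.
\]
This set is open in $\Gamma$ and contains $\bw^*$. To see that it is also closed in $\Gamma$, let $\bw\in\Gamma$ be a limit of points of $\Gamma'$. Then $\bw\in C(\alpha)$, and (F1) gives $\bw\in Z(B)\subseteq Z(A)$. By the maximality of $|B|$, we have $p_u^\alpha(\bw)=z_u(\bw)\ne0$ for all $u\in U\setminus B$. Hence $\bw\in\Gamma'$.

As $\Gamma$ is connected, it follows that $\Gamma=\Gamma'\subseteq C(\alpha)$. Using (F1) once more,
\[
\alpha_u=\one\big(z_u(\bw)>0\big)\qquad\text{for all }u\in U\setminus B\text{ and all }\bw\in\Gamma.
\]
So $B$ and $\Gamma$ determine $\alpha$ on $U\setminus B$, while $\alpha|_B$ is part of the label.

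\emph{The number of labels.} For a given $B$, there are at most $2^{W_\ell}$ choices of $\alpha|_B$ and at most $|\cP(\overline B,B)|$ choices of $\beta$. Together they determine $\alpha$ on $\overline B$, hence the polynomials $p_v^\alpha$ with $v\in B$, and hence $X$. By Lemma~\ref{lem:milnor}, at most $(2\ell)^{W_\ell}$ choices of $\Gamma$ remain. This includes the case $B=\emptyset$, in which $X=\R^{W_\ell}$ and $\beta$ is the empty pattern. Summing over $B$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
We call $(B_L,\dots,B_1)$ a \emph{chain} if $B_\ell\subseteq V_\ell$ and $|B_\ell|\le W_\ell$ for all $\ell\in[L]$, and
\begin{equation}\label{eq:chain}
B_{\ell+1}\cap V_\ell\ \subseteq\ B_\ell\ \subseteq\ \overline{B_{\ell+1}}\qquad\text{for all }\ell<L .
\end{equation}

\emph{Step 1: reduction to chains.} Let $B\subseteq V_{\ell+1}$. Every node of $\overline B$ in layer $\ell+1$ lies in $B$, so all patterns in $\cP(\overline B,B)$ are zero at these nodes. Since $Z(B)\subseteq Z(B\cap V_\ell)$, restricting the patterns to $V_\ell$ shows that
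\[
|\cP(\overline B,B)|\le|\cP(\overline B\cap V_\ell,\,B\cap V_\ell)| .
\]
The set $\overline B\cap V_\ell$ is closed, so Lemma~\ref{lem:reduction} applies to the right-hand side. For $B\subseteq V_1$ we have $\overline B=B$ and $|\cP(\overline B,B)|\le1$. Starting from $(U,A)=(V_L,\emptyset)$ and applying Lemma~\ref{lem:reduction} for $\ell=L,\dots,1$, we obtain
\begin{equation}\label{eq:tochains}
|\cP(V_L,\emptyset)|\le\#\{\text{chains}\}\cdot\prod_{\ell=1}^L(4\ell)^{W_\ell}.
\end{equation}

\emph{Step 2: the mass of a chain.} Define
\[
\rho_\ell:=2sm_\ell\quad\text{for }\ell<L,\qquad \rho_L:=\frac{2mrm_L}{W_L}.
\]
All these numbers are at least $1$, because $m\ge W_L$. For a node $v$ in layer $j\le\ell$, put $\omega_\ell(v):=(\rho_j\rho_{j+1}\cdots\rho_\ell)^{-1}$. Given a chain, let $D_L:=B_L$ and $D_\ell:=B_\ell\setminus B_{\ell+1}$ for $\ell<L$. We define the \emph{mass} of the chain as $\prod_{\ell=1}^L\prod_{v\in D_\ell}\omega_\ell(v)$.

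Suppose that a node $v$ in layer $j$ occurs in the chain, and let $\ell$ be the largest index with $v\in B_\ell$. By the first inclusion in \eqref{eq:chain}, the sets containing $v$ are exactly $B_j,\dots,B_\ell$. In particular, $\ell$ is the only index with $v\in D_\ell$. So $v$ contributes one factor $\rho_i^{-1}$ for each set $B_i$ that contains it, and the mass of the chain is
\begin{equation}\label{eq:mass}
\prod_{i=1}^L\rho_i^{-|B_i|}\ \ge\ \prod_{i=1}^L\rho_i^{-W_i}.
\end{equation}

\emph{Step 3: the total mass.} For every $E\subseteq V_\ell$,
\begin{equation}\label{eq:subsets}
\sum_{D\subseteq E}\prod_{v\in D}\omega_\ell(v)=\prod_{v\in E}\big(1+\omega_\ell(v)\big)\le\exp\Big(\sum_{v\in E}\omega_\ell(v)\Big).
\end{equation}
Let $\ell<L$ and fix $B_{\ell+1}$. By \eqref{eq:chain}, $B_\ell=(B_{\ell+1}\cap V_\ell)\cup D_\ell$ is determined by $D_\ell$, and $D_\ell$ is contained in the set $E$ of ancestors of the elements of $B_{\ell+1}$. A node $u\in B_{\ell+1}$ in layer $j'\le\ell+1$ has at most $\prod_{i=j}^{j'-1}sm_i$ ancestors in layer $j<j'$. Each such ancestor $v$ satisfies $\omega_\ell(v)\le\prod_{i=j}^{j'-1}(2sm_i)^{-1}$. Therefore
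\[
\sum_{v\text{ ancestor of }u}\omega_\ell(v)\le\sum_{j<j'}2^{-(j'-j)}\le1,
\qquad\text{and so}\qquad
\sum_{v\in E}\omega_\ell(v)\le|B_{\ell+1}|\le W_{\ell+1}.
\]
For $\ell=L$ we take $E=V_L$. Layer $j$ contains $mrm_j$ nodes, so
\[
\sum_{v\in V_L}\omega_L(v)=\frac{mr}{\rho_L}\Big(m_L+\sum_{j<L}\frac{m_j}{\rho_j\cdots\rho_{L-1}}\Big)\le\frac{mr}{\rho_L}\Big(m_L+\sum_{j<L}2^{-(L-j)}\Big)\le W_L .
\]
We now sum the mass first over $B_1$, then over $B_2$, and so on, using \eqref{eq:subsets} each time. The total mass of all chains is at most $\exp(W_L+\sum_{\ell=2}^LW_\ell)$. Together with \eqref{eq:mass}, this gives
\[
\#\{\text{chains}\}\le e^{W_L}\prod_{\ell=1}^L(e\rho_\ell)^{W_\ell}=\Big(\frac{emr}{sW_L}\Big)^{W_L}\prod_{\ell=1}^L(2esm_\ell)^{W_\ell}.
\]
Inserting this into \eqref{eq:tochains} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Fix inputs $f_1,\dots,f_m$. For each sign vector that $\cH$ realizes on them, choose one pair $(\bw,b)$ that realizes it. Increasing $b$ slightly preserves the sign vector and ensures that none of the $m$ outputs equals $b$. There are finitely many chosen pairs, and the perturbed outputs
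\[
H_i(\bw):=\sum_{j=1}^{m_L}\sum_{g\in G^r}\sigma\big(z_{(i,L,j,g)}(\bw)\big),\qquad i\in[m],
\]
are continuous in $\epsilon$. By Lemma~\ref{lem:generic}, we can thus pick a generic $\epsilon$ so close to zero that every chosen pair keeps its sign vector. It remains to count the vectors $(\sign(H_i(\bw)-b))_{i\in[m]}$ for this $\epsilon$.

Consider the parameters $\bw$ with a given activation pattern on $V_L$. By (F1) and (F2), on this set the functions $H_i(\bw)-b$ agree with $m$ fixed polynomials of degree at most $L$ in the $W_L+1\le m$ variables $(\bw,b)$. Lemmas~\ref{lem:signs} and~\ref{lem:patterns} now give the first inequality.

For the second inequality, put $x:=m/W_L>1$ and $\Sigma:=\sum_\ell W_\ell\log_2(8e\ell sm_\ell)$. Since $W_L\ge2$, the binary logarithm of the middle term is at most
\[
\Sigma+W_L\log_2\frac rs+W_L\Big(\frac12+\frac32\log_2(2eL)+\log_2e+\frac52\log_2x\Big).
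\]
We have $\log_2x\le x/5+3/2$ for all $x>0$. Hence the expression in the large parentheses is at most
\[
\frac x2+\frac32\log_2(8eL)+3\le\frac x2+\frac52\log_2(8eL).
\]
As $W_L\log_2(8eL)\le\Sigma$, the logarithm is at most $m/2+\frac72\Sigma+W_L\log_2(r/s)=(m+UB(\cH))/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\cH$ shatters $m$ inputs. If $m\le W_L$, then $m\le UB(\cH)$ is immediate. Otherwise, Lemma~\ref{lem:growth} gives $m\le(m+UB(\cH))/2$, that is, $m\le UB(\cH)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Suppose that $\cH_{W,L,r}$ shatters $m>W$ inputs with $m_0$ channels. In every architecture of this class, the depth and all widths are at most $W$. So there are at most $(W+1)^L$ architectures with $m_0$ input channels, and each of them satisfies
\[
UB(\cH)\le UB^*:=7WL\log_2(8esW^2)+2W\log_2r .
\]
Summing the bound of Lemma~\ref{lem:growth} over these architectures yields $2^m\le(W+1)^L\,2^{(m+UB^*)/2}$. Hence $m\le UB^*+2L\log_2(W+1)$, which implies the claim.
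\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Assumption~\ref{ass}(i), the pre-activation of a unit can be any pointwise affine combination of the feature maps in the previous layer, plus $G$-correlations of these maps with kernels from the span of the basis. In particular, a non-negative feature map can be copied to the next layer. We write labels as elements of $\{0,1\}$ and always use the threshold $b=1/2$.

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
Let $g\in N(o)$. The linear form $\bw\mapsto\cK_\bw(o^{-1}g)$ is non-zero by the definition of $N(o)$. By Assumption~\ref{ass}(ii), so is $\bw\mapsto\cK_\bw(g^{-1}o)$. Choose $\bw\in\R^k$ at which none of these finitely many forms vanishes. There are four possible pairs of signs, so we can find $P\subseteq N(o)$ with $|P|=p$ on which both $\cK_\bw(g^{-1}o)$ and $\cK_\bw(o^{-1}g)$ have constant sign. Suitable real multiples $\cB$ and $\cA$ of $\cK_\bw$ then satisfy
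\[
\cB(o^{-1}g)>0\qquad\text{and}\qquad\cA(g^{-1}o)\ge\frac{Q}{\cB(o^{-1}g)}\qquad\text{for all }g\in P.
\]
Fix a bijection $\iota:P\to[p]$. For $g\in P$, set
\[
\psi_1(g):=\cA(g^{-1}o),\qquad\psi_2(g):=\iota(g)\,\psi_1(g),\qquad\psi_3(g):=\frac1{\cB(o^{-1}g)},
\]
and let the three functions vanish outside $P$. Note that $\psi_1\ge Q\psi_3\ge\Delta\psi_3$.

Write $Y_j:=\sigma(X_j+\Delta\psi_3)-\sigma(X_j)$. Outside $P$ we have $\psi_3=0$ and hence $Y_j=0$. For $g\in P$,
\[
X_j(g)=\psi_1(g)\big(x-\Delta(\iota(g)+pj)\big).
\]
The second factor is an integer. If it is non-negative, then $Y_j(g)=\Delta\psi_3(g)$. If it is negative, then $X_j(g)\le-\psi_1(g)\le-\Delta\psi_3(g)$, and $Y_j(g)=0$. The map $(g,j)\mapsto\iota(g)+pj$ is a bijection from $P\times\{0,\dots,n-1\}$ to $[pn]$. Since $x<pn\Delta$, it follows that
\[
\sum_{j=0}^{n-1}(\cB*Y_j)(o)=\Delta\cdot\big|\{y\in[pn]:\ \Delta y\le x\}\big|=\Delta\lfloor x/\Delta\rfloor .
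\]
Thus $R(o)=x-\Delta\lfloor x/\Delta\rfloor=x\bmod\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deep}]
Put $p:=\lceil s/4\rceil$, $d:=\lfloor\log_2(pn)\rfloor\ge1$ and $M:=2^d\le pn$. Fix an interior point $o$, and take $\cA,\cB,\psi_1,\psi_2,\psi_3$ from Lemma~\ref{lem:mod} with $Q=M^T$.

\emph{Inputs.} For each $(a,t,i)\in[q]\times[k]\times[Td]$ we define an input with $q+8$ channels. Channel $a$ is the function $\varphi_{o,t}$ from \eqref{eq:dual}, and the other channels among the first $q$ are zero. With $\delta:=2^i$ and $\mu:=1-\one_o$, the remaining eight channels are
\[
\psi_1,\quad\psi_2,\quad\psi_3,\quad\delta\psi_1,\quad\delta\psi_2,\quad\delta\psi_3,\quad\mu,\quad\text{and the constant function }\delta .
\]
These auxiliary channels are non-negative. We copy them to every layer except the last.

\emph{Stored integers.} Given labels $\xi_{a,t,i}\in\{0,1\}$, let $w_{a,t}:=\sum_{i=1}^{Td}\xi_{a,t,i}2^{i-1}<M^T$ and $\bw_a:=(w_{a,1},\dots,w_{a,k})$. For the input $(a,t,i)$ and $\tau=0,\dots,T$, define
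\[
\Delta_\tau:=\max\{M^{T-\tau},\delta\},\qquad x_\tau:=w_{a,t}\bmod\Delta_\tau .
\]
The numbers $\Delta_\tau$ are powers of two with $\Delta_0=M^T$, $\Delta_T=\delta$ and $\Delta_\tau\le\Delta_{\tau-1}\le M\Delta_\tau$. Therefore $x_0=w_{a,t}$, $x_T=w_{a,t}\bmod2^i$, and
\begin{equation}\label{eq:rounds}
x_{\tau-1}<pn\Delta_\tau,\qquad x_\tau=x_{\tau-1}\bmod\Delta_\tau\qquad\text{for }\tau\in[T].
\end{equation}

\emph{Network.} We choose the weights, independently of $(a,t,i)$, such that for each $\tau\in[T]$ layer $2\tau-1$ consists of twelve feature maps: the auxiliary channels, the map $x_{\tau-1}\one_o$, and
\begin{equation}\label{eq:three}
\sigma\big(M^{T-\tau}\psi_\nu-\delta\psi_\nu\big)=\Delta_\tau\psi_\nu-\delta\psi_\nu,\qquad\nu=1,2,3 .
\end{equation}
The maps \eqref{eq:three} are computed pointwise from the auxiliary channels of the previous layer. It remains to produce $x_{\tau-1}\one_o$. Below, $\lambda$ denotes a weight so large that subtracting $\lambda\mu$ makes the pre-activation in question negative at all $g\ne o$. Such a weight exists in each layer, because there are finitely many inputs and positions.

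In the first layer, \eqref{eq:dual} gives
\[
\sigma\Big(\sum_{a'=1}^q\cK_{\bw_{a'}}*h_{0,a'}-\lambda\mu\Big)=w_{a,t}\one_o=x_0\one_o .
\]
Suppose that layer $2\tau-1$ has been constructed. Define $X_j$ and $R$ by \eqref{eq:X} and \eqref{eq:R} with $x=x_{\tau-1}$ and $\Delta=\Delta_\tau$. By \eqref{eq:three}, each function $\Delta_\tau\psi_\nu$ is the sum of two feature maps of layer $2\tau-1$. So layer $2\tau$ can compute the $2n$ maps $\sigma(X_j+\Delta_\tau\psi_3)$ and $\sigma(X_j)$ with weights that do not depend on the input. It also copies $x_{\tau-1}\one_o$ and the auxiliary channels, and thus has $2n+9$ units.

The function $R$ is then available as a pre-activation in layer $2\tau+1$, and $R(o)=x_\tau$ by Lemma~\ref{lem:mod} and \eqref{eq:rounds}. If $\tau<T$, this layer computes $\sigma(R-\lambda\mu)=x_\tau\one_o$, as required. If $\tau=T$, it consists of the single unit
\[
\sigma(R-\delta/2+1-\lambda\mu)=\sigma\big(x_T-2^{i-1}+1\big)\,\one_o .
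\]
The pooled output is at least $1$ if $\bit_i(w_{a,t})=1$, and it is $0$ otherwise. Since $\bit_i(w_{a,t})=\xi_{a,t,i}$, every labeling is realized. In particular, the $kqTd$ inputs are distinct, and they are shattered.

\emph{Size.} The first layer has $12(k(q+8)+1)\le12kq+108k$ parameters. Each of the $T$ even layers has $(2n+9)(12k+1)\le k(26n+117)$ parameters. Each of the other $T$ layers has at most $12(k(2n+9)+1)\le k(24n+120)$ parameters. Adding these numbers gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resolution}]
Put $d:=\lfloor\log_2(r/(4s^2))\rfloor\ge1$ and $q:=\lfloor(W-5k-4)/k\rfloor\ge1$, so that $kq\ge W-6k-3$.

If $N(g')$ meets $N(g)$, then $g'\in\bigcup_{u\in N(g)}N(u)$ by Assumption~\ref{ass}(ii). For a given $g$, there are at most $s^2$ such points $g'$, including $g$ itself. By Assumption~\ref{ass}(iii), a greedy selection therefore finds interior points $g_0,\dots,g_{2^d-1}$ with pairwise disjoint windows. By \eqref{eq:dual}, the functions $\Phi_t:=\sum_y\varphi_{g_y,t}$ satisfy
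\[
(\cK_\bw*\Phi_t)(g_y)=w_t\qquad\text{for all }\bw\in\R^k,\ t\in[k],\ 0\le y<2^d .
\]
Choose $\lambda$ such that $\cK_\bw*\Phi_t\le\lambda-1$ on $G^r$ for all $t\in[k]$ and all $\bw\in\{0,\dots,2^d-1\}^k$.

For each $(a,t,i)\in[q]\times[k]\times[d]$ we define an input with $q+1$ channels. Channel $a$ is $\Phi_t$, and the other channels among the first $q$ are zero. The last channel takes the value $y$ at each point $g_y$ with $\bit_i(y)=1$, and the value $\lambda$ at all other points.

Given labels $\xi_{a,t,i}\in\{0,1\}$, let $w_{a,t}:=\sum_{i=1}^d\xi_{a,t,i}2^{i-1}$ and $\bw_a:=(w_{a,1},\dots,w_{a,k})$. Consider the network with the three layers
\[
u:=\sigma\Big(\sum_{a'=1}^q\cK_{\bw_{a'}}*h_{0,a'}-h_{0,q+1}+1\Big),\qquad\big(u,\ \sigma(u-1)\big),\qquad\sigma\big(u-2\sigma(u-1)\big).
\]
It has $(k(q+1)+1)+2(k+1)+(2k+1)=kq+5k+4\le W$ parameters. On the input $(a,t,i)$, we have $u(g_y)=\sigma(w_{a,t}-y+1)$ if $\bit_i(y)=1$, and $u=0$ at all other points. So $u$ takes non-negative integer values, and the last layer equals $\one(u=1)$. The pooled output is
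\[
\big|\{y:\ y=w_{a,t},\ \bit_i(y)=1\}\big|=\bit_i(w_{a,t})=\xi_{a,t,i}.
\]
Hence the $kqd$ inputs are shattered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to bound the VC dimension from below by a universal multiple of each of the two terms.

\emph{First term.} Suppose first that $W\ge500kL$. We apply Lemma~\ref{lem:deep} with
\[
q:=\Big\lfloor\frac W{24k}\Big\rfloor\ge\frac W{48k},\qquad T:=\Big\lfloor\frac{L-1}2\Big\rfloor\ge\frac L4,\qquad n:=\Big\lfloor\frac W{250kL}\Big\rfloor\ge\max\Big\{2,\frac W{500kL}\Big\}.
\]
The architecture has at most $L$ layers. Since $L\ge3$, $T\le L/2$ and $n\ge2$, its number of parameters is at most
\[
12kq+kL(25n+155)\le12kq+125kLn\le W .
\]
Let $d:=\lfloor\log_2(n\lceil s/4\rceil)\rfloor\ge1$. From $k\le s$ and $k\le W/L$ we get $k\le\sqrt{sW/L}$, and so
\[
2^{d+1}\ge\frac{sW}{2000kL}\ge\frac1{2000}\sqrt{\frac{sW}L}.
\]
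Thus $\log_2(2sW/L)\le2d+25\le27d$, and
\[
\VC(\cH_{W,L,r})\ge kqTd\ge\frac1{5184}\,WL\log_2\frac{2sW}L .
\]
If $W<500kL$, we use this bound for the smaller depth $L':=\lfloor W/(500k)\rfloor$. The hypotheses of the theorem give $L'\ge3$ and $L'\ge W/(1000k)\ge L/1000$. Since $\cH_{W,L',r}\subseteq\cH_{W,L,r}$, the same inequality holds with the constant divided by $1000$.

\emph{Second term.} If $r\le64s^4$, then $W\log_2r\le6W\log_2(2s)\le2WL\log_2(2sW/L)$, and the claim follows from the first part. If $r>64s^4$, then $r/(4s^2)>2\sqrt r$. Since $W-6k-3\ge W/2$, Lemma~\ref{lem:resolution} gives $\VC(\cH_{W,L,r})\ge\frac14W\log_2r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
The lower bound follows from Lemma~\ref{lem:resolution}. For the upper bound, let $m:=\VC(\cH_{W,L,r})$, which we may assume to exceed $W$. We sum the first inequality of Lemma~\ref{lem:growth} over the at most $(W+1)^L$ architectures with a given number of input channels. This yields $2^m\le C'r^Wm^{2W+1}$, where $C'$ only depends on $W$, $L$ and $s$. By Corollary~\ref{cor:upper}, $m=O(\log r)$. Taking logarithms, we conclude that $m\le W\log_2r+O(\log\log r)$ as $r\to\infty$.
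\end{proof}

\end{document}
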